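\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lqs}{\lambda^{\mathrm{QS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Beyond Quasi-Spherical OSCAR: The Roundest Penalties with a Given Number of Regularization Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among sorted $L_1$ (SLOPE) penalties on $\R^p$, quasi-spherical OSCAR minimizes the ratio of the circumradius to the inradius of the contour surface. The minimum still diverges like $\frac12\sqrt{\log p}$. This paper solves the same extremal problem for the maximum of $r$ SLOPE penalties. The optimal ratio is determined up to absolute constants for all $p$ and $r$. Its leading constant is found whenever $r\to\infty$ and $r=p^{o(1)}$, outside a sequence of transition windows. The ratio first falls like $r^{-1/4}$. It then descends a staircase of height about $(\log p)^{1/4}$, with steps at $r\asymp(\log p)^{3/2},(\log p)^{2},(\log p)^{5/2},\dots$. It becomes bounded only when $r$ is a power of $p$. The same formulas hold when the signed permutations may be replaced by any finite orthogonal group. This extends Green's theorem on the width of one orbit to unions of orbits, with sharp dependence on their number.
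\end{abstract}

\section{Introduction}
This paper concerns the shape of polyhedral penalties that select and cluster features in linear regression. SLOPE \citep{bogdan,zeng} estimates the coefficients of the model $y=X\beta+w$ by solving
\[
\mathop{\rm minimize}_{\beta\in\R^p}\ \ \frac12\|y-X\beta\|^2+\sum_{i=1}^p\lambda_i\beta^\downarrow_i ,
\]
where $\beta^\downarrow_1\ge\dots\ge\beta^\downarrow_p$ are the sorted absolute coefficients and $\lambda_1\ge\dots\ge\lambda_p\ge0$. The corners of the contour surface produce exact zeros and ties. A surface close to a sphere shrinks all directions about equally, as the $L_2$ penalty does. Closeness to a sphere is measured, for a penalty $J$, by
\[
\kappa(J)=\max_{\|\beta\|=1}J(\beta)\Big/\min_{\|\beta\|=1}J(\beta).
\]

The shape depends on the regularization sequence $\lambda$. The linear sequence of OSCAR \citep{bondell} gives a ratio of order $\sqrt p$. \citet{nomura} introduced quasi-spherical OSCAR (QS-OSCAR), with $\lqs_i=\sqrt i-\sqrt{i-1}$. Theorem~2 of that paper shows that this sequence minimizes $\kappa$ among SLOPE penalties, and that the minimum is $\rho_p=\|\lqs\|\sim\frac12\sqrt{\log p}$.

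Two larger classes of penalties have been studied. The first consists of maxima of several SLOPE penalties. For fixed $\eps>0$, every symmetric norm is within a factor $1+\eps$ of a maximum of $p^{O(1)}$ of them \citep{andoni,chakrabarty}. The second replaces the signed permutations behind SLOPE by another group \citep{negrinho}. A theorem of \citet{green} shows that a single orbit of a finite group always gives $\kappa\ge c\sqrt{\log p}$; see \citet{sah} for corrections to the proof and an extension to subspaces. Summing Green's averaged bound (his Theorem~1.8) over $r$ orbits gives $\kappa^2\ge c(\log p)/r$, which says nothing once $r$ exceeds a multiple of $\log p$. To our knowledge, the dependence on $r$ has not been determined in either class.

This paper determines that dependence. Let $\rho_{p,r}$ be the least ratio of a maximum of $r$ SLOPE penalties, so that Nomura's theorem reads $\rho_{p,1}=\rho_p$. With $L=\log p$ and $x=L/\log(2r)$, Theorem~\ref{main} gives
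\[
\rho_{p,r}^4\asymp 1+\frac{L^2}{r}+x\log(1+x)
\]
for all $p$ and $r$. Writing $a\ll b$ for $a/b\to0$, it also gives
\[
\rho_{p,r}^4\sim
\begin{cases}
L^2/(64r) & \text{if } 1\ll r\ll L,\\
L/(16j) & \text{if } L^{(j+1)/2}\ll r\ll L^{(j+2)/2},\quad j=1,2,\dots,\\
(x\log x)/32 & \text{if } \log L\ll\log r\ll L.
\end{cases}
\]
Thus, about $\log p$ sequences reduce the ratio of QS-OSCAR to the order of its square root, while a bounded ratio needs polynomially many. No other finite group does asymptotically better in these ranges.

The optimal designs add a sparse correction to $\lqs$. They draw on the classical device of adding a norm to its dual and on the partition construction for Tur\'an's problem. The lower bounds use random test vectors and the deletion method, as in \citet{spencer}. Testing a penalty on flat vectors of random length comes from \citet{green}. So does the reduction of general groups to permutation groups, which builds on \citet{collins}.

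\section{Maxima of SLOPE penalties}
This section defines the penalties, relates their solutions to those of SLOPE, and prepares two tools.

\subsection{Notation}
Throughout, $p\ge2$, logarithms are natural, $L=\log p$ and $\rho=\rho_p$. Let $K=\{\beta\in\R^p:\beta_1\ge\dots\ge\beta_p\ge0\}$. For a finite set $\Lambda\subset K$, define
\[
J_\Lambda(\beta)=\max_{\lambda\in\Lambda}\ip{\lambda}{\beta^\downarrow}.
\]
Every polyhedral norm invariant under signed permutations has this form, with one sequence for each orbit of facets. More generally, for a finite group $G\le O(p)$ and a finite set $\Lambda\subset\R^p$, define
\[
J_{G,\Lambda}(\beta)=\max_{g\in G,\ \lambda\in\Lambda}|\ip{g\lambda}{\beta}|.
\]
In both cases the maximum on the unit sphere is $\max_{\lambda\in\Lambda}\|\lambda\|$, which is assumed positive. Let $\rho_{p,r}$ be the infimum of $\kappa(J_\Lambda)$ over $|\Lambda|\le r$. Let $\rho^*_{p,r}$ be the infimum of $\kappa(J_{G,\Lambda})$ over all finite $G$ and $|\Lambda|\le r$. Both are non-increasing in $r$, and $1\le\rho^*_{p,r}\le\rho_{p,r}\le\rho_p$.

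Let $b_k\in K$ have its first $k$ entries equal to $k^{-1/2}$ and the others zero. Then $\ip{\lqs}{b_k}=1$, and $\ip{b_k}{b_{k'}}=\sqrt{k/k'}$ for $k\le k'$. Write $Q(\beta)=\ip{\lqs}{\beta^\downarrow}$ for the QS-OSCAR penalty and $Q^\circ(\beta)=\max_k\ip{b_k}{\beta^\downarrow}$ for its dual norm. Every $\beta\in K$ can be written as $\beta=\sum_kc_kb_k$ with $c_k\ge0$, and then
\begin{equation}\label{basic}
Q(\beta)=\sum_kc_k,\qquad \|\beta\|^2=\sum_kc_k\ip{b_k}{\beta}\le Q(\beta)Q^\circ(\beta).
\end{equation}
Since $\lqs_i=\int_{i-1}^i dt/(2\sqrt t)$, monotonicity of the integrand and the Cauchy--Schwarz inequality give
\begin{equation}\label{size}
\frac1{4i}\le(\lqs_i)^2\le\frac14\log\frac{i}{i-1}\quad(i\ge2),\qquad \frac L4\le\rho^2\le1+\frac L4 .
\end{equation}

\subsection{Optimality condition}
The following routine observation shows that the enlarged class still produces SLOPE solutions.

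\begin{proposition}\label{opt}
Let $f:\R^p\to\R$ be convex and differentiable. Then $\hat\beta$ minimizes $f+J_\Lambda$ if and only if it minimizes $f+J_{\{\lambda\}}$ for some $\lambda$ in the convex hull of the sequences that attain $J_\Lambda(\hat\beta)$.
\end{proposition}

\begin{proof}
The subdifferential of the maximum is the union of the sets $\sum_\lambda\theta_\lambda\partial J_{\{\lambda\}}(\hat\beta)$, over probability vectors $\theta$ on the attaining sequences. As $J_{\{\lambda\}}$ is linear in $\lambda\in K$, such a set equals $\partial J_{\{\sum\theta_\lambda\lambda\}}(\hat\beta)$.
\end{proof}

Hence, for a strongly convex loss, the optimality condition in Theorem~1 of \citet{nomura} applies with a sequence chosen by the data.

\subsection{Random flat vectors}
Write $\lqs=\rho^2\sum_k\pi_kb_k$ with $\pi_k\ge0$. By \eqref{basic}, $\pi$ is a probability distribution on $\{1,\dots,p\}$. It satisfies a form of Hardy's inequality, proved here by Schur's test.

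\begin{lemma}\label{hardy}
If $k\sim\pi$, then $\E b_k=\lqs/\rho^2$, and $\E\ip{\lambda}{b_k}^2\le\|\lambda\|^2/\rho^2$ for every $\lambda\in\R^p$.
\end{lemma}

\begin{proof}
The first claim is the definition of $\pi$. Since $\sum_i(b_k)_i\lqs_i=1$, the Cauchy--Schwarz inequality gives $\ip{\lambda}{b_k}^2\le\sum_i(b_k)_i\lambda_i^2/\lqs_i$. Now take expectations.
\end{proof}

We also use a consequence of Bennett's inequality \citep[Theorem~2.9]{boucheron}. If the $Y_i$ are independent, $0\le Y_i\le B$ and $\sum_i\E Y_i^2\le v$, then
\begin{equation}\label{bennett}
\PP\Big(\sum_i(Y_i-\E Y_i)\ge z\Big)\le\Big(\frac{ev}{Bz}\Big)^{z/B}\qquad(z>0).
\end{equation}

\section{Quasi-spherical designs with several sequences}
This section constructs two designs. All their sequences have the form $\lqs/\rho+u$ with $u\in K$. They are therefore positive and strictly decreasing, and so are the convex combinations in Proposition~\ref{opt}.

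\subsection{Designs with one window}
The first design approximates the dual norm $Q^\circ$ by $r$ sequences and adds the result to $Q$.

\begin{proposition}\label{up1}
For all $p$ and $r$, we have $\rho_{p,r}^2\le\sigma(\rho+\sigma)/2$, where $\sigma=\sqrt{1+L/(4r)}$.
\end{proposition}

\begin{proof}
Partition $\{1,\dots,p\}$ into at most $r$ windows $\{A,\dots,B\}$ with $B/A\le p^{1/r}$. To each window attach
\[
u=(\underbrace{A^{-1/2},\dots,A^{-1/2}}_{A},\lqs_{A+1},\dots,\lqs_B,0,\dots,0)^\top\in K .
\]
By \eqref{size}, $\ip{\lqs}{u}=\|u\|^2\le\sigma^2$. The $m$-th partial sum of $u$ is $\min(m/\sqrt A,\sqrt m,\sqrt B)$. For $A\le k\le B$ this is at least $\min(m,k)/\sqrt k$, the $m$-th partial sum of $b_k$. Hence $\ip u\beta\ge\ip{b_k}\beta$ for all $\beta\in K$.

Let $\Lambda$ consist of the sequences $\lqs/\rho+u/\sigma$. Each has squared norm at most $2+2\sigma/\rho$. For a unit vector $\beta$, \eqref{basic} gives
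\[
J_\Lambda(\beta)\ge Q(\beta)/\rho+Q^\circ(\beta)/\sigma\ge2/\sqrt{\rho\sigma}.
\]
Therefore $\kappa(J_\Lambda)^2\le(2+2\sigma/\rho)\rho\sigma/4$.
\end{proof}

\begin{remark}
With $p$ singleton windows, the same proof works with $\sigma=1$. It shows that the explicit penalty $Q/\rho_p+Q^\circ$, which is evaluated by one sort, has ratio at most $\sqrt{(\rho_p+1)/2}$. For $p=10000$ this is about $1.19$, compared with $1.82$ for QS-OSCAR.
\end{remark}

\subsection{Designs with several scales}
The second design lets the correction $u$ combine $j$ flat vectors of very different lengths.

\begin{proposition}\label{up2}
For every $\eps\in(0,1)$ there are $C$ and $D_0$ with the following property. If $j\ge1$ is an integer, $D=\rho/\sqrt j\ge D_0$ and $r\ge(CD)^{j+1}$, then $\rho_{p,r}^2\le(1+\eps)D/2$.
\end{proposition}

\begin{proof}
It suffices to obtain the factor $1+O(\eps)$. Below, $o(1)$ refers to $D\to\infty$ with $\eps$ fixed, and is uniform in $j$.

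Put $k_1=1$ and $k_{n+1}=\lceil e^\eps k_n\rceil$, and let $k_1,\dots,k_N$ be the terms not exceeding $p$. Then $N\le1+L/\eps\le5jD^2/\eps$. Split $\{1,\dots,N\}$ into residue classes modulo $d=\lceil\eps D\rceil$. Each class has at most $6jD/\eps^2$ elements.

For each nonempty subset $I$ of a class with $|I|\le j$, choose an $\eps$-net of the nonnegative unit vectors of $\R^I$, consisting of at most $(3/\eps)^j$ such vectors. Let $\Lambda$ consist of all sequences
\[
\lqs/\rho+u,\qquad u=\sum_{n\in I}z_nb_{k_n},\quad z\text{ in the net of }I.
\]
Then $|\Lambda|\le d\,(6eD/\eps^2)^j(3/\eps)^j\le(CD)^{j+1}$ for a suitable $C$.

We have $\ip{b_{k_n}}{b_{k_{n'}}}\le e^{-\eps|n-n'|/2}$. So the Gram matrix of a class has row sums at most $(1+\theta)/(1-\theta)$, where $\theta=e^{-\eps d/2}=o(1)$. Thus $\|u\|^2\le1+o(1)$. Also $\ip{\lqs}{u}/\rho=\sum_nz_n/\rho\le1/D$. Consequently,
\begin{equation}\label{normup}
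\max_{\lambda\in\Lambda}\|\lambda\|^2\le2+o(1).
\end{equation}

Next, let $\beta=\sum_kc_kb_k\in K$ be a unit vector. Put $y_n=\ip{b_{k_n}}{\beta}$, and let $\gamma_n$ be the sum of $c_k$ over $k_n\le k<k_{n+1}$. Every such $k$ satisfies $k<e^\eps k_n$. Since the running averages of $\beta$ are non-increasing, $\ip{b_k}{\beta}\le e^{\eps/2}y_n$. Since $\ip{b_k}{b_{k_n}}\ge e^{-\eps/2}$, we also have $\gamma_n\le e^{\eps/2}y_n$.

In each class mark $j$ indices with the largest $y_n$, or all indices if there are fewer. Let $Z^2$ be the largest, over the classes, of the sum of the marked $y_n^2$. Every unmarked index has $y_n\le Z/\sqrt j$. Put $W=Q(\beta)/\rho+Z$. By \eqref{basic},
\[
1\le e^{\eps/2}\sum_n\gamma_ny_n\le e^\eps\Big(dZ^2+\frac{Q(\beta)Z}{\sqrt j}\Big)\le e^\eps\Big(d+\frac D4\Big)W^2 .
\]
Let $I$ be the marked set that attains $Z$. Its net contains a vector $z$ with $\sum_{n\in I}z_ny_n\ge(1-\eps^2/2)Z\ge e^{-\eps}Z$. Hence $J_\Lambda(\beta)\ge e^{-\eps}W$. Together with \eqref{normup}, this yields
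\[
\kappa(J_\Lambda)^2\le(2+o(1))\,e^{3\eps}(d+D/4)=(1+O(\eps))D/2
\]
for large $D$.
\end{proof}

\section{Lower bounds}
This section shows that both designs are asymptotically optimal. In both proofs, $\Lambda\subset K$ has at most $r$ elements and is scaled so that $\max_{\lambda\in\Lambda}\|\lambda\|=1$. The inner products of the $b_k$ are nonnegative. Hence every nonzero $\beta=\sum_iw_ib_{k_i}$ with $w_i\ge0$ gives
\begin{equation}\label{test}
\kappa(J_\Lambda)^2\ge\frac{\|\beta\|^2}{J_\Lambda(\beta)^2}\ge\frac{\sum_iw_i^2}{\max_{\lambda\in\Lambda}\big(\sum_iw_i\ip{\lambda}{b_{k_i}}\big)^2}.
\end{equation}
In each case it suffices to take $\eps$ small and to obtain the factor $1-O(\eps)$.

\subsection{Few sequences}
Here the test vector gives small weight to those lengths $k$ at which some sequence is large, and compensates by sampling them more often.

\begin{proposition}\label{low1}
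For every $\eps\in(0,1)$ there is $r_0$ such that $\rho_{p,r}^2\ge(1-\eps)\rho^2/(2\sqrt r)$ for all $p$ and all $r\ge r_0$.
\end{proposition}

\begin{proof}
Asymptotic notation in $r$ refers to $r\to\infty$ with $\eps$ fixed, and is uniform in $p$ and $\Lambda$. Let $a_\lambda(k)=\rho\ip{\lambda}{b_k}$, so that $\E_\pi a_\lambda^2\le1$ by Lemma~\ref{hardy}. Put $\tau=r^{2/5}$ and $m=1/\sqrt2$, and define
\[
\mu_\lambda=\E_\pi[a_\lambda\one_{a_\lambda\le\tau}],\qquad s_\lambda=a_\lambda\one_{a_\lambda>\tau},\qquad h_\lambda=1-m\mu_\lambda\in(0,1].
\]
Then $\E_\pi s_\lambda^2\le1-\mu_\lambda^2$. The identity $(1-m\mu)^2-(1-m^2)(1-\mu^2)=(m-\mu)^2$ therefore gives $\E_\pi s_\lambda^2\le2h_\lambda^2$. Define
\[
F=\Big(\eps r+\sum_\lambda s_\lambda^2/h_\lambda^2\Big)^{1/2},\qquad w=1/F,\qquad A=\{k:F(k)\le\sqrt r/\eps\}.
\]
We have $\E_\pi F^2\le(2+\eps)r$, $w\le(\eps r)^{-1/2}$ and $ws_\lambda\le h_\lambda$. Jensen's inequality, together with $w<\eps/\sqrt r$ outside $A$, gives
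\begin{equation}\label{meanw}
\E_\pi[w\one_A]\ge\big((2+\eps)^{-1/2}-\eps\big)/\sqrt r .
\end{equation}

By Markov's inequality, $\pi(A)\ge1-3\eps^2\ge1/2$. Thus $Z=\E_\pi[F\one_A]$ lies between $\sqrt{\eps r}/2$ and $\sqrt{3r}$. Draw $n=\lfloor mZ\rfloor$ independent lengths $k_i$ from the distribution $F\one_A\pi/Z$, and put $w_i=w(k_i)$. For every function $\varphi$,
\begin{equation}\label{sampling}
\sum_i\E\varphi(k_i)=\frac nZ\,\E_\pi[\varphi F\one_A],\qquad m-o(1)\le\frac nZ\le m .
\end{equation}
We show that three events hold with probability $1-o(1)$.

First, by \eqref{meanw} and \eqref{sampling}, $\sum_iw_i^2$ has mean at least $(1-O(\eps))/(2\sqrt r)$. Its variance is at most $n(\eps r)^{-2}=o(1/r)$. By Chebyshev's inequality, it is within $\eps/\sqrt r$ of its mean with probability $1-o(1)$.

Second, fix $\lambda$ and let $Y_i=w_ia_\lambda(k_i)\one_{a_\lambda(k_i)\le\tau}$. By \eqref{sampling}, $\sum_i\E Y_i\le m\mu_\lambda$ and $\sum_i\E Y_i^2\le(\eps r)^{-1/2}$. Moreover, $Y_i\le\tau(\eps r)^{-1/2}$. So \eqref{bennett} gives
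\[
\PP\Big(\sum_iY_i\ge m\mu_\lambda+\eps\Big)\le\Big(\frac{e}{\eps\tau}\Big)^{\eps^{3/2}r^{1/10}}=o(1/r).
\]
With probability $1-o(1)$, this happens for no $\lambda\in\Lambda$.

Third, delete every index $i$ for which there are $i'\ne i$ and $\lambda$ with $a_\lambda(k_i)>\tau$ and $a_\lambda(k_{i'})>\tau$. Given $k_i$, at most $F(k_i)^2/\tau^2\le r^{1/5}/\eps^2$ sequences satisfy $a_\lambda(k_i)>\tau$. For each of them, \eqref{sampling} bounds the expected number of such $i'$ by $\sqrt r/(\eps\tau^2)=r^{-3/10}/\eps$. Hence $i$ is deleted with probability $o(1)$. The deleted terms of $\sum_iw_i^2$ have expected total $o(n/r)=o(r^{-1/2})$, so their total is at most $\eps/\sqrt r$ with probability $1-o(1)$.

Fix an outcome in all three events, and let $I$ be the set of remaining indices. For each $\lambda$, at most one $i\in I$ has $a_\lambda(k_i)>\tau$. Therefore
\[
\sum_{i\in I}w_ia_\lambda(k_i)\le m\mu_\lambda+\eps+h_\lambda=1+\eps,\qquad \sum_{i\in I}w_i^2\ge\frac{1-O(\eps)}{2\sqrt r}.
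\]
The claim follows from \eqref{test}.
\end{proof}

\subsection{Many sequences}
The next bound matches Proposition~\ref{up2}. Its exponent is $j+2$ rather than $j+1$, and this difference creates the staircase.

\begin{proposition}\label{low2}
For every $\eps\in(0,1)$ there are $c>0$ and $D_0$ with the following property. If $j\ge1$ is an integer, $D=\rho/\sqrt j\ge D_0$ and $r\le(cD)^{j+2}$, then $\rho_{p,r}^2\ge(1-\eps)D/2$.
\end{proposition}

\begin{proof}
Here $o(1)$ refers to $D\to\infty$ with $\eps$ fixed, and is uniform in $j$ and $\Lambda$. Put
\[
c=\frac{\eps^2}{25e},\qquad \tau=\frac{\eps}{5\sqrt j},\qquad s=\lfloor jD\rfloor ,
\]
so that $s/\rho^2\le1/D$. Draw $k_1,\dots,k_s$ independently from $\pi$, and let $X_{\lambda i}=\ip{\lambda}{b_{k_i}}$. Lemma~\ref{hardy} gives $\sum_i\E X_{\lambda i}^2\le1/D$.

First, by \eqref{bennett}, the inequality
\begin{equation}\label{bulk}
\sum_iX_{\lambda i}\one_{X_{\lambda i}\le\tau}\le\frac{s}{\rho^2}\ip{\lambda}{\lqs}+\eps\sqrt j
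\end{equation}
fails with probability at most $(5e/(\eps^2D))^{5j}$. Since $r\le D^{3j}$, it holds for all $\lambda\in\Lambda$ with probability $1-o(1)$.

Second, call a pair $(\lambda,S)$ bad if $|S|=j+1$ and $X_{\lambda i}>\tau$ for all $i\in S$. We have $s\,\PP(X_{\lambda1}>\tau)\le1/(D\tau^2)=25j/(\eps^2D)$. So the expected number of bad pairs is at most
\[
r\Big(\frac{e}{j+1}\cdot\frac{25j}{\eps^2D}\Big)^{j+1}\le r\,(cD)^{-(j+1)}\le cD .
\]
With probability at least $1/2$, there are at most $2cD\le\eps jD/4$ of them.

Third, call $i$ crowded if $\sum_{i'\ne i}\ip{b_{k_i}}{b_{k_{i'}}}>\eps$. By Lemma~\ref{hardy}, this sum has mean $(s-1)/\rho^2\le1/D$. So the expected number of crowded indices is at most $s/(\eps D)$. With probability $1-o(1)$, there are at most $\eps jD/4$ of them.

Fix an outcome in all three events. Delete the crowded indices and one index from each bad pair. For large $D$, the remaining set $I$ has $|I|\ge(1-\eps)jD$. Put $\beta=\sum_{i\in I}b_{k_i}$. For each $\lambda$, the set $S=\{i\in I:X_{\lambda i}>\tau\}$ has at most $j$ elements, and \eqref{bulk} gives
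\[
\ip\lambda\beta\le\ip{\lambda}{z}+\eps\sqrt j,\qquad z=\frac{s}{\rho^2}\lqs+\sum_{i\in S}b_{k_i}.
\]
As no index of $S$ is crowded,
\[
\|z\|^2\le\frac{s^2}{\rho^2}+\frac{2sj}{\rho^2}+(1+\eps)j\le\Big(2+\eps+\frac2D\Big)j .
\]
Hence $J_\Lambda(\beta)^2\le(2+O(\eps))j$, and \eqref{test} gives the claim.
\end{proof}

\section{General symmetry groups}
This section shows that another finite group can gain no more than a reduction of the dimension from $p$ to $p^{1-o(1)}$ would.

\subsection{Primitive groups}
Call a finite group $H\le O(m)$ \emph{primitive} if it permutes no family of two or more nonzero, mutually orthogonal subspaces with sum $\R^m$. Let $\R^n_0$ be the space of vectors in $\R^n$ with zero sum.

The next lemma is a real counterpart of Proposition~4.2 of \citet{green}, and its proof follows the method of Collins and Green. It is included because passing through the complex case would lose a constant factor. We use the following published facts.
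\begin{enumerate}
\item[(F1)] In a finite group, let $F$ be the Fitting subgroup and $E$ the product of the components (the subnormal quasisimple subgroups). Distinct components commute, and the centralizer of $FE$ is its center \citep[Section~31]{aschbacher}.
\item[(F2)] If a nonabelian finite simple group $T$ is not alternating and has a nontrivial projective complex representation of degree $d$, then $\log|T|=O(\log^2d)$. This follows from the classification of finite simple groups and the degree bounds of \citet{landazuri}.
\item[(F3)] For large $n$, the alternating group $A_n$ has automorphism group $S_n$ and Schur multiplier of order two. The only nontrivial irreducible complex representation of $A_n$ or its double cover with degree below $n^2/5$ is the complexification of $\R_0^n$ \citep{rasala,wagner}.
\end{enumerate}

\begin{lemma}\label{primitive}
Fix $0<\delta\le1/4$. For large $m$, every primitive $H\le O(m)$ satisfies one of the following.
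\begin{enumerate}
\item[(i)] Every orbit of $H$ is covered by at most $\exp(m^{1-\delta/2})$ subspaces of dimension at most two.
\item[(ii)] For some $n\ge m^{1-\delta}$ there is an isometry $\R^m\cong\R_0^n\otimes\R^t$ under which every element of $H$ has the form $P\otimes U$, with $P$ a permutation and $U\in O(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The real isotypic components of a normal subgroup are orthogonal and are permuted by $H$. So every normal subgroup acts isotypically. Let $C$ be a maximal abelian normal subgroup. Its real linear span is a commutative algebra with a faithful simple module, hence a field isomorphic to $\R$ or $\mathbb C$. It follows that $C$ is cyclic, that its centralizer $H_0$ has index at most two, and that every $H$-orbit is covered by $[H:C]$ subspaces of dimension at most two.

Let $F$ and $E$ be the subgroups of $H_0$ described in (F1). By maximality, every abelian subgroup of $H_0$ that is normal in $H$ lies in $C$. Thus $C$ is the center of both $F$ and $FE$. Moreover, $F$ has nilpotency class at most two. Otherwise the second-to-last nontrivial term of its lower central series would be abelian, normal in $H$, and not central.

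Each $g\in F\setminus C$ is therefore conjugate to $zg$ for some $z\in C\setminus\{1\}$, and hence to every $z^ig$. The distinct powers of $z$ sum to zero in the field, so $g$ has trace zero. Representatives of distinct cosets of $C$ in $F$ are thus orthogonal for the trace inner product, and $f=[F:C]\le m^2$.

All $H_0$-conjugates of an element of $F$ have the same $f$-th power, since that power lies in $C$. As $C$ is cyclic, at most $f$ of them lie in one coset, so there are at most $f^2$ in all. The group $F$ is generated by $C$ and at most $\log_2f$ further elements. Hence $H_0$ induces at most $\exp(O(\log^2m))$ automorphisms of $F$.

Let $E_1,\dots,E_s$ be the components, with simple quotients $T_1,\dots,T_s$. Since $E$ acts isotypically, each of its complex irreducible constituents is faithful. Such a constituent is a tensor product of faithful irreducible representations of the $E_i$, whose degrees satisfy $d_i\ge2$ and $\prod_id_i\le m$. In particular, $s\le\log_2m$. An automorphism of the perfect group $E$ is determined by its action on the central quotient $\prod_iT_i$. By (F1),
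\[
[H:C]\le\exp(O(\log^2m))\ s!\prod_i|\mathrm{Aut}\,T_i| .
\]
If $T_i$ is not alternating, then (F2) and the bound $|\mathrm{Aut}\,T|\le|T|^{\log_2|T|}$ give $\log|\mathrm{Aut}\,T_i|=O(\log^4m)$. So if every alternating $T_i$ has degree below $m^{1-\delta}$, then $\log[H:C]=O(m^{1-\delta}\log^2m)$, and (i) holds.

Otherwise, say $T_1=A_n$ with $n\ge m^{1-\delta}$. Then $d_1\le m<n^2/5$, and (F3) gives $E_1\cong A_n$ and $d_1=n-1$. No second component can be of this kind, since $(m^{3/4}-1)^2>m$. So $E_1$ is normal in $H$, and $\R^m$ is an orthogonal sum of copies of $\R_0^n$. Each $h\in H$ acts on $E_1$ by conjugation as some permutation $P$ does. Then $(P\otimes I)^{-1}h$ commutes with $A_n$. Since $\R_0^n$ is absolutely irreducible, it has the form $I\otimes U$, which proves (ii).
\end{proof}

\subsection{Reduction to SLOPE}
We now find one large subspace on which all $r$ orbits are dominated by SLOPE penalties.

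\begin{proposition}\label{transfer}
Fix $0<\eps\le1/2$ and let $q=\lceil p^{1-\eps}\rceil$. For all large $p$ and all $r\le p$, we have $\rho^*_{p,r}\ge\sqrt{1-\eps}\,\rho_{q,r}$.
\end{proposition}

\begin{proof}
Let $J=J_{G,\Lambda}$ with $|\Lambda|\le r$ and $\max_{\lambda\in\Lambda}\|\lambda\|=1$, and put $\kappa=\kappa(J)$. Since $\rho_{q,r}\le\rho_p$, we may assume $\kappa\le\rho_p$.

Choose an orthogonal decomposition of $\R^p$ into as many nonzero blocks as possible, subject to the blocks being permuted by $G$. The stabilizer of a block $V$ induces a primitive group $H_V$ on it. Indeed, a finer decomposition of $V$ permuted by $H_V$ could be carried to all blocks $gV$. Put $\delta=\eps/2$, and call $V$ large if $m=\dim V\ge p^\delta$.

Suppose that a large block $V$ falls under case (i) of Lemma~\ref{primitive}. The projection of $G\Lambda$ onto $V$ consists of at most $rp$ orbits of $H_V$, one for each $\lambda$ and each block $g^{-1}V$. It is therefore covered by $N\le p^2\exp(m^{1-\delta/2})$ subspaces of dimension at most two. Let $\xi$ be a standard Gaussian vector in $V$. The squared norm of its projection onto one such subspace exceeds $z$ with probability at most $e^{-z/2}$. Hence
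\[
m/\kappa^2\le\E J(\xi)^2\le\int_0^\infty\min(1,Ne^{-z/2})\,dz=2\log N+2 .
\]
For large $p$ this gives $\kappa^2\ge p^{\delta^2/2}/3$, contradicting $\kappa\le\rho_p$.

Thus every large block falls under case (ii). Identify one large block in each $G$-orbit with
\[
\{(v_1,\dots,v_n)\in(\R^t)^n: v_1+\dots+v_n=0\},
\]
and carry the identification to the other blocks of the orbit by elements of $G$. Attach to each large block the $n$ seminorms $N_a(v)=\|(P_Vv)_a\|$, where $P_V$ is the orthogonal projection onto the block. Attach to every other block the single seminorm $\|P_Vv\|$. Let $\tilde v$ be the list of the values of all these seminorms at $v$. Then $\|\tilde v\|=\|v\|$, and for $g\in G$ the list of $gv$ is a rearrangement of $\tilde v$.

For each seminorm $N_a$, choose a vector $f_a$ in its block with $|\ip{v}{f_a}|\le N_a(v)$ for all $v$. In a block that is not large, take any unit vector. In a large block, take $f_a=(e_a-\one/n)\otimes u$ for a fixed unit vector $u\in\R^t$, and retain only $\lfloor\eps n\rfloor$ of these vectors. Their Gram matrix $I-\one\one^\top/n$ has all eigenvalues at least $1-\eps$.

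For large $p$, each block of dimension $m$ contributes at least $mp^{-\eps}$ retained vectors. So we can select $q$ of them, say $f_1,\dots,f_q$. For $z\in\R^q$, the vector $\beta=\sum_az_af_a$ has $\|\beta\|^2\ge(1-\eps)\|z\|^2$. By the rearrangement inequality,
\[
\frac{\sqrt{1-\eps}\,\|z\|}{\kappa}\le J(\beta)\le\max_{\lambda\in\Lambda}\sum_{i=1}^q\tilde\lambda^\downarrow_iz^\downarrow_i\le\|z\| .
\]
The third expression is a maximum of at most $r$ SLOPE penalties on $\R^q$. Therefore $\rho_{q,r}\le\kappa/\sqrt{1-\eps}$.
\end{proof}

\section{The optimal ratio}
This section combines the preceding bounds into the main result.

\begin{theorem}\label{main}
Let $R$ denote either $\rho_{p,r}$ or $\rho^*_{p,r}$, and put $L=\log p$ and $x=L/\log(2r)$. For all $p\ge2$ and $r\ge1$,
\begin{equation}\label{order}
R^4\asymp1+\frac{L^2}{r}+x\log(1+x),
\end{equation}
with absolute implied constants. Moreover, the following hold as $p\to\infty$.
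\begin{enumerate}
\item[(a)] If $1\ll r\ll L$, then $R^4\sim L^2/(64r)$.
\item[(b)] If $j\ge1$ is a fixed integer and $L^{(j+1)/2}\ll r\ll L^{(j+2)/2}$, then $R^4\sim L/(16j)$.
\item[(c)] If $\log L\ll\log r\ll L$, then $R^4\sim(x\log x)/32$.
\end{enumerate}
\end{theorem}

\begin{proof}
First, let $R=\rho_{p,r}$, and recall that $\rho^2\sim L/4$. In case (a), $\sigma\sim\rho/\sqrt r=o(\rho)$, so Propositions~\ref{up1} and \ref{low1} give $R^2\sim\rho^2/(2\sqrt r)$. In case (b), Propositions~\ref{up2} and \ref{low2} eventually apply for every $\eps$, and give $R^2\sim\rho/(2\sqrt j)$.

In case (c), both $x$ and $j_0=2\log r/\log x$ tend to infinity. Let $j_\pm=\lfloor(1\pm\eps)j_0\rfloor$ and $D_\pm=\rho/\sqrt{j_\pm}$. Then
\[
D_\pm^2\sim\frac{x\log x}{8(1\pm\eps)},\qquad\log D_\pm\sim\frac12\log x .
\]
Hence $(j_-+1)\log(CD_-)\sim(1-\eps)\log r$ and $(j_++2)\log(cD_+)\sim(1+\eps)\log r$. The same two propositions eventually give $(1-\eps)D_+/2\le R^2\le(1+\eps)D_-/2$. Letting $\eps\to0$ proves (c).

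Next, we prove \eqref{order}. It suffices to show that every sequence of pairs $(p,r)$ has a subsequence along which the two sides are comparable. This is clear if $p$ is bounded. Otherwise we may assume that $p\to\infty$ and that one of four cases holds.
\begin{itemize}
\item $r\le L$. Since $r/\log(2r)=O(L/\log L)$, the right side is of order $L^2/r$. The upper bound is Proposition~\ref{up1}. The lower bound is Proposition~\ref{low1} with $\eps=1/2$, applied to $\max(r,r_0)$.
\item $L\le r\le L^i$ for a fixed integer $i$. The right side is of order $L$. Use Proposition~\ref{up1}, and Proposition~\ref{low2} with $j=2i$.
\item The hypothesis of (c) holds. Then (c) gives the claim.
\item $\log r\ge c_0L$ for a fixed $c_0>0$. The right side is of order one, and $R\ge1$. Apply Proposition~\ref{up2} with $\eps=1/2$ and $j=\lfloor\delta L\rfloor$, so that $D\to1/(2\sqrt\delta)$. For a small fixed $\delta$, eventually $D\ge D_0$ and $(j+1)\log(CD)\le c_0L$. Hence $R$ is bounded.
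\end{itemize}

Finally, let $R=\rho^*_{p,r}$. All upper bounds carry over because $\rho^*_{p,r}\le\rho_{p,r}$. In Proposition~\ref{transfer} we have $\log q\sim(1-\eps)L$. Replacing $p$ by $q$ thus preserves the hypotheses of (a), (b) and (c), and multiplies their right sides by $1-O(\eps)+o(1)$. Letting $\eps\to0$ proves these three statements. Taking $\eps=1/2$ proves \eqref{order} when $p$ is large and $r\le p$. In all other cases the right side of \eqref{order} is bounded, and $R\ge1$ suffices.
\end{proof}

\begin{remark}
By Theorem~\ref{main}, a finite subset of the unit sphere that is a union of $p^{o(1)}$ orbits of a finite orthogonal group lies within distance $o(1)$ of a hyperplane through the origin. For each fixed $c>0$, this fails with $p^c$ orbits. In particular, the polynomial number of sequences in the approximation theorems of \citet{andoni} and \citet{chakrabarty} is necessary even for the Euclidean norm and for any constant factor.
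\end{remark}

\section{Conclusion}
This paper extended the optimality theorem for QS-OSCAR from one regularization sequence to any number of sequences and to any finite symmetry group. In the ranges (a)--(c), an asymptotically optimal design is obtained by adding to the normalized QS-OSCAR sequence a correction of about the same Euclidean length. The resulting estimators are SLOPE solutions for sequences chosen by the data.

For fixed $r\ge2$, in the transition windows $r\asymp(\log p)^{(j+1)/2}$, and for $r$ at least a power of $p$, only the order of the optimal ratio has been determined. The statements about $\rho_{p,r}$ are elementary, whereas the lower bounds for $\rho^*_{p,r}$ depend on the classification of finite simple groups through (F2). The statistical performance of the new penalties has not been examined here.

\end{document}
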